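# Beyond Subtrees: Critical Graphs and a Density Threshold for Mixed-Integer Bipartite Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S(G,I)$ be the set of vectors $x$ with $x_i+x_j\ge b_{ij}$ on the edges of a bipartite graph $G$ and $x_i\in\mathbb Z$ for $i\in I$. Let $k$ be the least common denominator of $b$. Conforti conjectured that $\operatorname{conv}S(G,I)$ is an intersection of hulls associated with subtrees of $G$. Ferudun refuted this for all $k\ge3$ by unicyclic examples, and asked whether another family of small subgraphs would do. We show that, for every $k\ge3$, no proper minor-closed class does. For every $k\geq 3$ there are also arbitrarily large instances with $N$ vertices and maximum degree three in which the subgraphs of treewidth at most $\varepsilon N$ leave a relative gap of at least $\varepsilon$, for an absolute constant $\varepsilon>0$. We then give a valid form of the conjecture: for $k\ge2$, the subgraphs of edge density at most $k-1$ describe the hull. For every $k\ge3$, the bound $k-1$ cannot be replaced by any smaller real number. Finally, when the edge inequalities are included in the intersection, Ferudun's counterexamples have the least possible numbers of vertices.

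## 1 Introduction

An *instance* consists of a simple bipartite graph $G=(U\cup V,E)$, a set $I$ of *integral* vertices and a vector $b\in\mathbb Q^E$. Its mixed-integer covers form the set

$$S(G)=S(G,I)=\{x\in\mathbb R^{U\cup V}:\ x_i+x_j\ge b_{ij}\ (ij\in E),\ x_i\in\mathbb Z\ (i\in I)\}.$$

Dropping integrality gives the polyhedron $P(G)$. The vertices in $C=(U\cup V)\setminus I$ are *continuous*, and $G[C]$ is the *continuous part*. The *denominator parameter* is the least positive integer $k$ for which $kb$ is integral. An instance is *normalised* if each integral vertex is a leaf whose neighbour is continuous. A subgraph $G'$ inherits $I$ and $b$, and we regard $\operatorname{conv}S(G')$ as a cylinder in $\mathbb R^{U\cup V}$.

Extended formulations of $\operatorname{conv}S(G)$ are due to Conforti, Di Summa, Eisenbrand and Wolsey [CDEW09] and to Conforti, Wolsey and Zambelli [CWZ10]. To describe the hull in the original variables, Conforti proposed the family $\mathcal T$ of subtrees whose leaves are precisely their integral vertices. Following [Fer26], we add $P(G)$ to his statement, which removes some trivial exceptions.

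**Conjecture 1.1** (Conforti [Con08]). $\operatorname{conv}S(G)=P(G)\cap\bigcap_{T\in\mathcal T}\operatorname{conv}S(T)$.

Conforti attributes the case $k=2$ to the results of Conforti, Gerards and Zambelli [CGZ07]. For each $k\ge3$, Ferudun [Fer26] found a counterexample with six vertices and a normalised one with seven. Both have a single cycle. He asked whether other small subgraphs, such as those with at most one cycle, suffice, and he left the minimum size of a counterexample open. Zambelli [Zam26] has since shown that linear optimization over $S(G)$ is strongly polynomial; he lists the description of the hull in the original space as an open problem.

We answer both of Ferudun's questions. Call an instance *critical* if it has at least two edges, has no isolated vertex, and some point lies in $\operatorname{conv}S(G-e)$ for every edge $e$ but not in $\operatorname{conv}S(G)$. Such a point is a *witness*. It lies in $P(G)$ and in the hull of every proper subgraph. A critical instance with a cycle therefore refutes Conjecture 1.1. More generally, a class of graphs can take the place of $\mathcal T$ only if it contains the graph of every critical instance.

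**Theorem 1.2.** *Let $k\ge3$. There are critical normalised instances with denominator parameter exactly $k$ of each of the following kinds.*

*(a) The continuous part is any prescribed connected bipartite graph whose maximum degree $\Delta\ge1$ satisfies $2\Delta^2\le k$.*

*(b) The graph $G$ has maximum degree three and contains any prescribed graph as a minor.*

*(c) The graph $G$ has maximum degree three and an arbitrarily large number $N$ of vertices, and the following holds with $\varepsilon=1/15000$. There are a facet-defining inequality $F(x)\ge\alpha$ of $\operatorname{conv}S(G)$, with $\alpha>0$, and a point $\bar x\in P(G)\cap[0,1]^N$ such that*

$$F(\bar x)\le(1-\varepsilon)\alpha,$$

*although $\bar x\in\operatorname{conv}S(G')$ for every subgraph $G'$ of treewidth at most $\varepsilon N$.*

By (b), no proper minor-closed class can replace $\mathcal T$ for any $k\ge3$. This rules out graphs with boundedly many cycles, planar graphs and graphs of bounded treewidth. By (c), subgraphs of sublinear treewidth do not even give an asymptotically exact approximation.

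A different restriction on subgraphs does work. The *density* of $G$ is the maximum of $|E(X)|/|X|$ over nonempty vertex sets $X$, where $E(X)$ is the set of edges with both ends in $X$.

**Theorem 1.3.** *(a) A critical instance with denominator parameter $k$ has density at most $d=\min\{k,|I|\}-1$, and has at most $d|C|+1$ edges. Consequently, every instance with denominator parameter $k\ge2$ satisfies*

$$\operatorname{conv}S(G)=\bigcap\{\operatorname{conv}S(G'):\ G'\subseteq G\text{ has density at most }k-1\}.$$

*(b) For every $k\ge3$ and every real $\rho<k-1$, some critical normalised instance with denominator parameter $k$ has density greater than $\rho$ and exactly $(k-1)|C|+1$ edges.*

**Corollary 1.4.** *The identity in Conjecture 1.1 holds whenever $|I|\le2$ or $|C|\le2$. Every counterexample has at least six vertices, and every normalised counterexample has at least seven.*

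The examples of [Fer26] attain both bounds.

All our examples come from one construction, which turns an edge colouring into a facet (Section 3). Theorem 1.2 is proved in Section 4. Theorem 1.3 and Corollary 1.4 are proved in Section 5.

## 2 Preliminaries

### 2.1 Critical instances

If $G'\subseteq G$, then $\operatorname{conv}S(G)\subseteq\operatorname{conv}S(G')$. Isolated vertices impose no condition on the hull. The hull is full-dimensional, because $S(G)$ is nonempty and closed under adding unit vectors.

**Lemma 2.1.** *Let $\bar x\in P(G)\setminus\operatorname{conv}S(G)$, and let $G'$ be a minimal subgraph with $\bar x\notin\operatorname{conv}S(G')$. Then $G'$ is either a single edge with two integral ends, or critical with witness $\bar x|_{V(G')}$.*

*Proof.* By minimality $G'$ has no isolated vertex, and it is critical if it has at least two edges. Suppose that $G'$ is a single edge $uv$ with $v$ continuous. Write $\bar x_u$ as a convex combination of integers, and choose the corresponding values of $x_v$ so that $x_u+x_v=\bar x_u+\bar x_v$. This gives $\bar x\in\operatorname{conv}S(G')$, a contradiction. $\square$

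**Lemma 2.2.** *Let $G$ have at least two edges and no isolated vertex. Suppose that $F\ge\alpha$ defines a facet of $\operatorname{conv}S(G)$ and is not valid for $\operatorname{conv}S(G-e)$, for any edge $e$. Then the instance is critical.*

*Proof.* Take $x^\circ$ in the relative interior of the facet. For each $e$, the convex set $\operatorname{conv}S(G-e)$ contains the facet and has points strictly on both sides of its hyperplane. So it contains a neighbourhood of $x^\circ$. Any point close enough to $x^\circ$ with $F<\alpha$ is a witness. $\square$

### 2.2 The lifted system

Let $\ell$ be the vector equal to $1$ on $U$ and $-1$ on $V$. Since $S(G)+\mathbb Z\ell=S(G)$, the hull is invariant under translation by $\mathbb R\ell$. For a point $x$ we write $y_v=\ell_vx_v$, so the constraint of an edge $uv$ with $u\in U$ reads $y_u\ge y_v+b_{uv}$.

The next lemma is the extended formulation of [CDEW09] and [CWZ10, Section 2], written in the notation of [Fer26, Section 5]. We prove it because we will use the rounding formula.

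**Lemma 2.3.** *Let $kb$ be integral. Then $x\in\operatorname{conv}S(G)$ if and only if there are functions $g_v:\mathbb Z\to\mathbb R$, for $v\in U\cup V$, such that*

- *(L1) $g_v(r+k)=g_v(r)-1$ for all $r$, and $\frac1k\sum_{r=0}^{k-1}g_v(r)=y_v$;*
- *(L2) $g_v(0)=\dots=g_v(k-1)=y_v$ for $v\in I$;*
- *(L3) $g_u(r)\ge g_v(r-kb_{uv})$ for $uv\in E$ with $u\in U$, and $0\le r<k$.*

*In that case the points $x(\theta)$ defined by $y_v(\theta)=\frac1k\sum_{r=0}^{k-1}\lceil g_v(r)-\theta\rceil$ lie in $S(G)$, and $\int_t^{t+1}x(\theta)\,d\theta=x-t\ell$ for every real $t$.*

*Proof.* We use the identity $\int_0^1\lceil s-\theta\rceil\,d\theta=s$. The conditions are linear in $(x,g)$, so for necessity we may assume that $x\in S(G)$. Then

$$g_v(r)=k\int_{r/k}^{(r+1)/k}\lceil y_v-\theta\rceil\,d\theta$$

satisfies (L1) and (L2). It satisfies (L3) because $\lceil y_u-\theta\rceil\ge\lceil y_v-(\theta-b_{uv})\rceil$.

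Conversely, suppose that $g$ is given. For $v\in I$, the number $y_v(\theta)=\lceil y_v-\theta\rceil$ is an integer. By (L1), shifting the range of summation down by one increases $\sum_r\lceil g_v(r)-\theta\rceil$ by one. So (L3) gives $ky_u(\theta)\ge ky_v(\theta)+kb_{uv}$, and $x(\theta)\in S(G)$. The integral formula follows from the identity above. Its case $t=0$ gives $x\in\operatorname{conv}S(G)$. $\square$

## 3 Facets from edge colourings

Let $H$ be a connected bipartite graph with at least one edge, and colour its edges with $0,\dots,p-1$, where $p\ge2$. Let $E_r$ be the set of edges of colour $r$. Let $M(v)$ be the set of colours that do not occur at the vertex $v$.

A *fractional cover* of $H$ is a vector $a\in[0,1]^{V(H)}$ with $a_u+a_v\ge1$ on every edge $uv$. An edge is *tight* if equality holds. As $H$ is bipartite, each fractional cover is a convex combination of $0/1$ covers [Sch86, Ch. 19].

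**Definition 3.1.** The colouring is *admissible* if the following two conditions hold.

- (A1) There is a nonempty set $W\subseteq V(H)$ such that $H[W]$ is connected and the edges of $H$ at each vertex of $W$ have distinct colours. The remaining vertices, called *hubs*, are pairwise nonadjacent, and the edges at each hub all have the same colour.
- (A2) For each colour $r$ there is a fractional cover $a^r$ whose set of tight edges is exactly $E_r$.

Fix an admissible colouring. Put $c_v=1$ for $v\in W$, and $c_v=\deg_H v$ for a hub $v$. Thus each colour that occurs at $v$ occurs there exactly $c_v$ times.

Choose rationals $0=\tau_0<\tau_1<\dots<\tau_p=1$, and put

$$\lambda_r=\tau_{r+1}-\tau_r,\qquad \nu=\Big(\sum_r\frac1{\lambda_r}\Big)^{-1},\qquad b_{v,r}=\begin{cases}1-\tau_r&(v\in U),\\ \tau_{r+1}&(v\in V).\end{cases}$$

We define a normalised instance $G$ with continuous part $H$. Every edge of $H$ has right-hand side $1$. For each $v\in V(H)$ and $r\in M(v)$, we attach to $v$ an integral leaf $z_{v,r}$, by an edge with right-hand side $b_{v,r}$. Let

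$$F(x)=\sum_{v\in V(H)}c_v\Big(x_v+\sum_{r\in M(v)}\lambda_r\,x_{z_{v,r}}\Big),\qquad \alpha=\sum_r\lambda_r\Big(|E_r|+\sum_{v:\,r\in M(v)}c_v\Big).$$

**Lemma 3.2.** *The inequality $F(x)\ge\alpha$ holds on $S(G)$.*

*Proof.* Let $x\in S(G)$ and $\theta\in[0,1)$. For a vertex $v$ of $H$, put $\gamma_v(\theta)=\lfloor x_v+\theta\rfloor$ if $v\in U$, and $\gamma_v(\theta)=\lceil x_v-\theta\rceil$ if $v\in V$. In both cases $\int_0^1\gamma_v(\theta)\,d\theta=x_v$.

Let $r$ satisfy $\tau_r\le\theta<\tau_{r+1}$. We claim that

$$\gamma_u(\theta)+\gamma_v(\theta)\ge1\quad(uv\in E_r),\qquad \gamma_v(\theta)+x_{z_{v,r}}\ge1\quad(r\in M(v)).\tag{1}$$

The first inequality follows from $\lceil x_v-\theta\rceil\ge\lceil1-x_u-\theta\rceil=1-\lfloor x_u+\theta\rfloor$, where $u\in U$. For the second, recall that $x_{z_{v,r}}$ is an integer. If $v\in U$, round down $x_v+\theta+x_{z_{v,r}}\ge1-\tau_r+\theta\ge1$. If $v\in V$, round up $x_v-\theta+x_{z_{v,r}}\ge\tau_{r+1}-\theta>0$.

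Add the inequalities (1), giving weight $1$ to those of the first kind and weight $c_v$ to those of the second. The result is

$$\sum_vc_v\gamma_v(\theta)+\sum_{v:\,r\in M(v)}c_v\,x_{z_{v,r}}\ \ge\ |E_r|+\sum_{v:\,r\in M(v)}c_v.$$

Integrating over $\theta\in[0,1)$ gives $F(x)\ge\alpha$. $\square$

Next we produce points in the hulls of subgraphs. For a spanning subgraph $H'$ of $H$, let $G_{H'}$ consist of $H'$ and all the integral leaves with their edges.

**Lemma 3.3.** *There is an affine map $A=(a^0,\dots,a^{p-1})\mapsto x(A)$ from $(\mathbb R^{V(H)})^p$ to $\mathbb R^{V(G)}$ with the following properties.*

*(a) Up to additive constants, $x(A)_v=\nu\sum_ra^r_v$ and $x(A)_{z_{v,r}}=-(\nu/\lambda_r)\,a_v^r$.*

*(b) $F(x(A))=\alpha+\nu\sum_r\sum_{uv\in E_r}(a^r_u+a^r_v-1)$.*

*(c) If each $a^r$ is a fractional cover of $H'$, then $x(A)$ is a convex combination of points of $S(G_{H'})\cap[0,1]^{V(G)}$.*

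*Proof.* For a colour $r$ and $a\in\mathbb R^{V(H)}$, define the point $\xi=\xi^r(a)$ by

$$\xi_v=b_{v,r}-\lambda_r(1-a_v),\qquad \xi_{z_{v,s}}=\begin{cases}1-a_v&\text{if }s=r,\\ 1&\text{if }b_{v,s}>b_{v,r},\\ 0&\text{if }b_{v,s}<b_{v,r}.\end{cases}$$

Put $x(A)=\sum_r(\nu/\lambda_r)\,\xi^r(a^r)$. The weights $\nu/\lambda_r$ are positive and add up to one. Property (a) is immediate.

For (c), it suffices to consider $\xi=\xi^r(a)$ for a $0/1$ cover $a$ of $H'$. Then $\xi\in[0,1]^{V(G)}$, and the leaf coordinates are integers. An edge $uv$ of $H'$ has

$$\xi_u+\xi_v=1+\lambda_r(a_u+a_v-1)\ge1.$$

A leaf with coordinate $1$ satisfies its constraint. If $\xi_{z_{v,s}}=0$, there are two cases. Either $s=r$ and $\xi_v=b_{v,r}$, or $b_{v,s}<b_{v,r}$, in which case $b_{v,s}\le b_{v,r}-\lambda_r\le\xi_v$. So $\xi\in S(G_{H'})$.

For (b), we show that

$$F(\xi^r(a))=\alpha+\lambda_r\sum_{uv\in E_r}(a_u+a_v-1).$$

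On both sides, the coefficient of $a_v$ is $0$ if $r\in M(v)$, and $\lambda_rc_v$ otherwise. It remains to compare the two sides at one point. Take $a=0$ on $U$ and $a=1$ on $V$, so that the right-hand side is $\alpha$. Then $\xi$ equals $1-\tau_{r+1}$ on $U\cap V(H)$ and $\tau_{r+1}$ on $V\cap V(H)$.

Apply the proof of Lemma 3.2 to $\xi$, with $\tau_s\le\theta<\tau_{s+1}$. If $s\le r$, then $\gamma_v(\theta)$ is $0$ on $U$ and $1$ on $V$. If $s>r$, these values are interchanged. In both cases $\xi_{z_{v,s}}=1-\gamma_v(\theta)$ whenever this leaf exists. So all inequalities (1) hold with equality, and $F(\xi)=\alpha$. $\square$

**Theorem 3.4.** *For every admissible colouring, $F\ge\alpha$ defines a facet of $\operatorname{conv}S(G)$, and it is not valid for $\operatorname{conv}S(G-e)$ for any edge $e$. In particular, the instance $G$ is critical.*

*Proof.* Let $A$ consist of the covers in (A2). Averaging each with the constant vector $\frac12$ preserves its tight edges, so we may assume that all entries lie in $[\frac14,\frac34]$. By Lemma 3.3, $x(A)$ lies in the face $\Phi$ of $\operatorname{conv}S(G)$ on which $F=\alpha$.

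The following perturbations of $A$, for small $\delta$ of either sign, preserve the covers and their tight edges. They therefore keep $x(A)$ in $\Phi$.

1. For $r\in M(v)$, add $\delta$ to $a^r_v$.
2. For an edge $uv$ of $H[W]$ of colour $r$, add $\delta$ to $a^r_u$ and subtract $\delta$ from $a^r_v$.
3. For a hub $h$ whose edges have colour $r$, add $\delta$ to $a^r_h$ and subtract $\delta$ from $a^r_w$ for every neighbour $w$ of $h$ in $H$.

Let $\pi$ be a linear form that is constant on $\Phi$. By Lemma 3.3(a), these perturbations give, respectively,

$$\pi_{z_{v,r}}=\lambda_r\pi_v,\qquad \pi_u=\pi_v,\qquad \pi_h=\sum_{w:\,hw\in E(H)}\pi_w.$$

Since $H[W]$ is connected and contains the neighbours in $H$ of every hub, $\pi$ is a multiple of $F$. Hence $\Phi$ is a facet.

Let $e\in E_r$. It has an end $u\in W$, and $e$ is the only edge at $u$ that is tight for $a^r$. Decrease $a^r_u$ slightly. All $p$ vectors are then fractional covers of $H-e$, and Lemma 3.3 gives a point of $\operatorname{conv}S(G-e)$ with $F<\alpha$.

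Now let $e$ be the edge of a leaf $z_{v,r}$. The coordinate of $x(A)$ at this leaf is positive, because $a^r_v<1$. Setting it to zero gives a point of $\operatorname{conv}S(G-e)$ with $F<\alpha$.

Lemma 2.2 completes the proof. $\square$

## 4 Counterexamples of large treewidth

### 4.1 A prescribed continuous part

*Proof of Theorem 1.2(a).* Let $H$ be the prescribed graph. Say that two edges conflict if they share an end or are joined by an edge. Each edge conflicts with at most $2\Delta(\Delta-1)\le k-2$ others. So we can greedily colour the edges with $1,\dots,k-1$ so that conflicting edges get different colours. Take $p=k$, leaving colour $0$ unused.

Condition (A1) holds with $W=V(H)$. For (A2), let $a^r$ be $\frac12$ at the ends of the edges of $E_r$, and $1$ elsewhere. An edge outside $E_r$ has at most one end of value $\frac12$, so it is not tight.

Take $\tau_r=r/k$. Each vertex $v\in V$ of $H$ has a leaf with $b_{v,0}=1/k$, so the denominator parameter is $k$. Now apply Theorem 3.4. $\square$

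### 4.2 Three colours

**Definition 4.1.** Let $K$ be a connected bipartite graph of maximum degree three. By König's theorem it has a proper edge colouring with the colours $0,1,2$, which we read modulo $3$. Replace each edge $uu'$ of colour $i$ by a path $u\,w_1w_2w_3\,u'$ whose edges have colours

$$i,\quad i+1,\quad i+2,\quad i.$$

Call the resulting graph $H$, and call the vertices of $K$ its *branch vertices*. Put the vertices of type $w_1$ and $w_3$ in $V$, and the others in $U$.

For $k=3$ take $\lambda_0=\lambda_1=\lambda_2=\frac13$. For $k\ge4$ take

$$(\lambda_0,\lambda_1,\lambda_2)=\tfrac1k\,(j,\ j+1,\ k-2j-1),\qquad j=\lfloor(k-1)/3\rfloor.$$

Let $G$ be the instance obtained from these data as in Section 3.

The colouring of $H$ is proper, so (A1) holds with $W=V(H)$. Every continuous vertex has degree three in $G$. Each $\lambda_r$ is at least $\frac16$, so $\nu\ge\frac1{18}$.

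All three colours occur in $K$, so each colour is missing at some vertex of type $w_1$. Thus $\tau_1$ and $\tau_2$ both occur as right-hand sides. Since $k\tau_1$ and $k\tau_2$ are coprime, the denominator parameter is exactly $k$.

A *weighting* assigns a number $\omega(v,f)\in[0,1]$ to each vertex $v$ of $H$ and each edge $f$ of $H$ at $v$. The *load* of $v$ is $\sum_f\omega(v,f)$. The weighting *covers* $f=uv$ if $\omega(u,f)+\omega(v,f)\ge1$. Put

$$\beta(v,f)=\begin{cases}2/3&\text{if }v\text{ is a branch vertex},\\ 0&\text{if the other end of }f\text{ is a branch vertex},\\ 1/3&\text{otherwise}.\end{cases}$$

Define $A(\omega)=(a^0,a^1,a^2)$ by

$$a^r_v=\begin{cases}\beta(v,f)+\omega(v,f)/3&\text{if }f\text{ is the edge of colour }r\text{ at }v,\\ 1&\text{if }r\in M(v).\end{cases}$$

**Lemma 4.2.** *(a) If $\omega$ covers all edges of a spanning subgraph $H'$ of $H$, then $x(A(\omega))\in\operatorname{conv}S(G_{H'})$.*

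*(b) The colouring of $H$ is admissible.*

*(c) The point $x(A(\omega))$ depends only on the loads. If their sum is $L$, then*

$$F(x(A(\omega)))=\alpha+\frac\nu3\big(L-|E(H)|\big).$$

*Proof.* All entries of $A(\omega)$ lie in $[0,1]$. For an edge $f=uv$ of colour $r$,

$$a^r_u+a^r_v=\tfrac23+\tfrac13\big(\omega(u,f)+\omega(v,f)\big).\tag{2}$$

Next let $r$ differ from the colour of $f$. If $r$ is missing at an end of $f$, that end has value $1$. On a path as in Definition 4.1, the only other possibilities are $f=uw_1$ with $r=i+1$, and $f=w_3u'$ with $r=i+2$. In these cases the branch vertex has value at least $\frac23$, and the other end has value at least $\frac13$. So the values of $a^r$ at the ends of $f$ always add up to at least $1$. Together with (2) and Lemma 3.3(c), this proves (a).

For $\omega\equiv\frac12$, the sum in (2) equals $1$, and all the other sums just considered exceed $1$. This gives (A2), and hence (b). Part (c) follows from (2) and Lemma 3.3(a),(b). $\square$

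*Proof of Theorem 1.2(b).* Enlarge the prescribed graph so that it is connected and has a vertex of degree at least three. Replace each vertex of degree greater than three by a path, attaching one of its edges to each vertex of the path. Then subdivide every edge once. The result $K$ is connected and bipartite, has maximum degree three, and contains the prescribed graph as a minor.

The instance $G$ of Definition 4.1 contains a subdivision of $K$. It is critical by Lemma 4.2(b) and Theorem 3.4. $\square$

### 4.3 A constant gap

We use three known facts.

- For infinitely many $n$ there is a connected cubic bipartite graph on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$ [MSS15]. In such a graph, at least $\frac{3-2\sqrt2}{2}|X|\ge\frac1{12}|X|$ edges leave each set $X$ of at most $n/2$ vertices [HLW06, Section 4].
- An $n$-vertex graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components with at most $n/2$ vertices each [RS86].
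- If a graph has density at most $\rho$, then each edge can split one unit between its ends so that every vertex receives at most $\rho$. This is the fractional form of Hakimi's orientation theorem [Hak65], and follows from the max-flow min-cut theorem.

Let $K$ be a graph as in the first fact, with $n\ge1500$. Put $\rho=\frac32-\frac1{48}$.

**Lemma 4.3.** *Every spanning subgraph $K'$ of $K$ of treewidth at most $n/1500$ has density at most $\rho$.*

*Proof.* A set $X$ of at most $n/2$ vertices spans at most $(\frac32-\frac1{24})|X|$ edges of $K$. So let $|X|>n/2$. Choose a set $Y$ with $|Y|\le n/1500+1\le n/288$ such that each component of $K'-Y$ has at most $n/2$ vertices.

Apply the preceding bound to the part of $X$ in each component, and add the edges meeting $Y$. The number of edges of $K'$ spanned by $X$ is at most

$$\Big(\frac32-\frac1{24}\Big)|X|+\frac n{96}\le\rho|X|.\qquad\square$$

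*Proof of Theorem 1.2(c).* Apply Definition 4.1 to $K$. The graph $H$ has $n$ branch vertices, $9n/2$ other vertices and $6n$ edges. There are $9n/2$ integral leaves, so $N=10n$ and $\varepsilon N=n/1500$. By Lemma 4.2(b) and Theorem 3.4, the instance is critical and $F\ge\alpha$ defines a facet.

All $c_v$ equal $1$, so $|E_r|+|\{v:r\in M(v)\}|\le|V(H)|$ for each $r$. Hence $0<\alpha\le11n/2$.

Let $\bar x\in[0,1]^N$ be the point $x(A(\omega))$ for a weighting with load $\rho$ at each branch vertex and load $1$ at every other vertex of $H$. By Lemma 4.2(c),

$$\alpha-F(\bar x)=\frac\nu3\Big(6n-\rho n-\frac{9n}2\Big)=\frac{\nu n}{144}\ge\frac n{2592}\ge\frac{\alpha}{14256}>\varepsilon\alpha.$$

Let $G'\subseteq G$ have treewidth at most $\varepsilon N$. Let $H'$ be the spanning subgraph of $H$ with edge set $E(H)\cap E(G')$. Let $K'$ be the spanning subgraph of $K$ formed by the edges whose paths lie entirely in $H'$. Apart from isolated vertices, $K'$ is a minor of $G'$. So it has density at most $\rho$, by Lemma 4.3. Split each edge of $K'$ between its ends so that no vertex receives more than $\rho$.

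We build a weighting that covers $H'$, one path at a time.

- Suppose that $uu'\in E(K')$ gives $s$ to $u$ and $1-s$ to $u'$. On each of the four edges of its path, put weight $s$ at the end nearer to $u$, and $1-s$ at the other end.
- Suppose that $uu'\notin E(K')$. Choose an edge $f$ of its path that is not in $H'$. On each of the other three edges, put weight $1$ at the end nearer to $f$ along the path. All remaining weights on this path are $0$.

Each branch vertex now has load at most $\rho$, and every other vertex has load at most $1$. Increase weights within $[0,1]$ until the loads are exactly $\rho$ and $1$. The weighting still covers $H'$, and by Lemma 4.2(c) it defines the point $\bar x$. Lemma 4.2(a) gives

$$\bar x\in\operatorname{conv}S(G_{H'})\subseteq\operatorname{conv}S(G').$$

Taking single edges for $G'$ shows that $\bar x\in P(G)$. $\square$

## 5 The density threshold

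### 5.1 The upper bound

For a fixed point, membership in the hull is a linear system with few unknowns at each vertex.

**Lemma 5.1.** *Let $I\ne\emptyset$, let $d=\min\{k,|I|\}-1$, and fix a point $\bar x$. There is a finite system of linear inequalities with the following properties.*

*(a) Each unknown belongs to a continuous vertex, and each continuous vertex has at most $d$ unknowns.*

*(b) Each row belongs to an edge, and involves only unknowns of the ends of that edge.*

*(c) For each spanning subgraph $G'$, we have $\bar x\in\operatorname{conv}S(G')$ if and only if the rows of the edges of $G'$ have a common solution.*

*Proof.* Suppose that $k\le|I|$, and use Lemma 2.3. Conditions (L1) and (L2) determine $g_v$ for $v\in I$, and leave $k-1$ free parameters for $v\in C$. The rows are the inequalities (L3).

Suppose that $|I|<k$. Choose $z\in I$ and put $t=\bar y_z$. The vector $(\lceil\bar y_v-\theta\rceil)_{v\in I}$ changes only when $\theta\equiv\bar y_v\pmod1$ for some $v\in I$. So $[t,t+1)$ splits into $q\le|I|$ intervals on which this vector is constant. Let their lengths be $m_1,\dots,m_q>0$, and let the values of the vector be $\zeta^1,\dots,\zeta^q$. These data do not depend on $G'$.

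We claim that $\bar x\in\operatorname{conv}S(G')$ if and only if there are $x^1,\dots,x^q\in P(G')$ with

$$y^j|_I=\zeta^j\quad(1\le j\le q),\qquad\sum_jm_jx^j=\bar x-t\ell.\tag{3}$$

Such points lie in $S(G')$, so sufficiency follows from the invariance of the hull under $\mathbb R\ell$. For necessity, let $x^j$ be the average of the points $x(\theta)$ of Lemma 2.3 over the $j$th interval.

At an integral vertex, the last equation in (3) holds automatically. At a continuous vertex, it eliminates one of the $q$ unknowns. The rows are the edge inequalities for $x^1,\dots,x^q$. $\square$

**Lemma 5.2.** *In a critical instance, $d=\min\{k,|I|\}-1$ is at least $1$, and*

$$|E|\le d|C|+1,\qquad |E(X)|\le d\,|X\cap C|\quad\text{for every }X\subsetneq V(G).$$

*Proof.* A witness lies in $P(G)\setminus\operatorname{conv}S(G)$, so $I\ne\emptyset$. The system of Lemma 5.1 for this witness is infeasible. Take a minimal infeasible subsystem, with coefficient matrix $B$ and right-hand side $h$. By criticality, it contains a row of every edge.

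Every proper subset of the rows of $B$ is linearly independent. We recall the proof of this standard fact (see [GR90]). Farkas' lemma gives $\eta\ge0$ with $\eta^\top B=0$ and $\eta^\top h>0$. By minimality, all entries of $\eta$ are positive. A dependence among a proper subset of the rows is not a multiple of $\eta$. Subtracting a multiple of $\eta$ from it would give $\eta'\ne0$ with $\eta'^\top B=0$ and $\eta'^\top h=0$. For a suitable real $s$, the vector $\eta+s\eta'$ would then be nonnegative with a zero entry. It would certify the infeasibility of a smaller subsystem, a contradiction.

There are at most $d|C|$ unknowns, so $B$ has at most $d|C|+1$ rows. This bounds $|E|$, and $|E|\ge2$ forces $d\ge1$.

If $X\subsetneq V(G)$, then $E(X)\ne E$, because there are no isolated vertices. So the rows of $B$ belonging to $E(X)$ are independent. There are at least $|E(X)|$ of them, and they involve at most $d|X\cap C|$ unknowns. $\square$

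*Proof of Theorem 1.3(a).* In a critical instance $I\ne\emptyset$ and $d\ge1$, so $d|C|+1\le d|V(G)|$. The first assertion now follows from Lemma 5.2.

For the second, let $k\ge2$ and $\bar x\notin\operatorname{conv}S(G)$. If $\bar x\notin P(G)$, the hull of a single edge excludes it. Otherwise, by Lemma 2.1, it is excluded by a single edge or by a critical subgraph. A single edge has density $\frac12$. A critical subgraph has denominator parameter dividing $k$, so its density is at most $k-1$. $\square$

### 5.2 Sharpness

*Proof of Theorem 1.3(b).* Start with a path $w_1\dots w_{2m}$. Give the edge $w_iw_{i+1}$ colour $0$ if $i$ is odd, and colour $1$ if $i$ is even. For each $r\in\{2,\dots,k-1\}$, add two hubs. Join one to all $w_i$ with $i$ odd, and the other to all $w_i$ with $i$ even, using edges of colour $r$. The resulting graph $H$ is bipartite, and (A1) holds with the path as $W$.

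We check (A2). For $r\ge2$, let $a^r$ be $\frac23$ on the path, $\frac13$ on the two hubs of colour $r$, and $1$ on the other hubs. The tight edges are those of colour $r$. For $r\in\{0,1\}$, let $a^r$ be $1$ on the hubs, and put

$$a^r_{w_i}=\begin{cases}\frac12+\frac i{8m}&\text{if }i-r\text{ is odd},\\[2pt] \frac12-\frac{i-1}{8m}&\text{if }i-r\text{ is even}.\end{cases}$$

The sum on a path edge is $1$ if the edge has colour $r$, and $1+\frac1{4m}$ otherwise. The sum on an edge at a hub exceeds $1$.

Take $p=k$ and $\tau_r=r/k$. By Theorem 3.4 the instance $G$ is critical. A hub in $V$ has a leaf with right-hand side $1/k$, so the denominator parameter is $k$. We have

$$|C|=2m+2(k-2),\qquad |E(H)|=2m(k-1)-1.$$

Thus $|E(H)|/|C|$ tends to $k-1$ as $m\to\infty$, and the density exceeds $\rho$ for large $m$.

Each hub has $k-1$ leaves, each end of the path has one, and there are no other leaves. Hence

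$$|E|=2m(k-1)-1+2(k-2)(k-1)+2=(k-1)|C|+1.\qquad\square$$

### 5.3 The smallest counterexamples

*Proof of Corollary 1.4.* Suppose that $\bar x$ lies in the right-hand side of Conjecture 1.1 but not in $\operatorname{conv}S(G)$. The subgraph $G'$ given by Lemma 2.1 is not in $\mathcal T$. In particular it is not an edge with two integral ends, so it is critical. Let $I'$ and $C'$ be its sets of integral and continuous vertices. It has three further properties.

1. *No edge joins two integral vertices.* Apply Lemma 5.2 to the ends of such an edge.
2. *The graph $G'[C']$ is connected.* Otherwise the system of Lemma 5.1 splits, according to the components of $G'[C']$, into subsystems with disjoint unknowns. Each subsystem omits an edge and is therefore feasible. So the whole system is feasible, a contradiction.
3. *No continuous vertex is a leaf* (compare [Fer26, Lemma 2.3]). Suppose that $v$ is one, with neighbour $u$. Write $\bar x$ as a convex combination of points $x^i\in S(G'-uv)$, and reset $x^i_v=\bar x_u+\bar x_v-x^i_u$. The new points lie in $S(G')$ and have the same average, a contradiction.

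By 1 and 2, $G'$ is connected. If it were a tree, 1 and 2 would make every integral vertex a leaf, and 3 would then give $G'\in\mathcal T$. So $G'$ has a cycle, and

$$|E(G')|\ge|C'|+|I'|.$$

If $|I'|\le2$, Lemma 5.2 forces $|I'|=2$ and $|E(G')|\le|C'|+1$, which is impossible. If $|C'|\le2$, then $G'[C']$ is a vertex or an edge. By 1 and bipartiteness, each integral vertex then has only one neighbour, so there is no cycle. Hence $|I'|\ge3$ and $|C'|\ge3$.

If $G$ is normalised, the cycle consists of continuous vertices, and so $|C'|\ge4$. $\square$

## 6 Concluding remarks

**Bounds on the variables.** In Section 3 and Section 4, every point shown to lie in a hull is a convex combination of feasible points in $[0,1]^{V(G)}$. A point of the same kind with $F>\alpha$, as needed in Lemma 2.2, is obtained by slightly increasing $a^r_u$ at an end $u$ of an edge of $E_r$. So Theorems 1.2 and 1.3(b) remain true if $x\ge0$, or $0\le x\le1$, is added to all the sets involved.

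**Large denominators.** Theorem 1.3(a) has an approximate form that does not involve $k$. Consider a normalised instance with any rational $b$, and an integer $d\ge1$. Suppose that $\bar x$ lies in the hull of every subgraph of density at most $d$. Then adding $1/(d+1)$ to each continuous coordinate of $\bar x$ gives a point of $\operatorname{conv}S(G)$. To see this, round $b$ up to multiples of $1/(d+1)$. Every edge has a continuous end, so the shifted point lies in the hulls of the same subgraphs for the rounded instance. Now apply Theorem 1.3(a) to that instance, or Lemma 2.3 if its right-hand side is integral.

**Open questions.** By [Hak65], density at most $k-1$ means that the edges can be partitioned into $k-1$ graphs with at most one cycle in each component. For $k=2$ this is weaker than the statement about trees in [Con08]. For $k\ge3$, Theorem 1.3(b) shows that unions of $k-2$ forests do not suffice. We have not determined whether unions of $k-1$ forests do. We also make no claim that the dependence on $|I|$ in Theorem 1.3(a), or the constants in Theorem 1.2, are optimal.

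**Scope and priority.** The failure of Conjecture 1.1 for all $k\ge3$, and the examples with six and seven vertices, are due to Ferudun [Fer26]. Several of our tools are also known.

- The lifted system comes from [CDEW09, CWZ10].
- For a single continuous vertex, $F\ge\alpha$ reduces to a mixing inequality of Günlük and Pochet [GP01].
- Decomposition (3) is the usual threshold decomposition of discrete convex analysis. The underlying $L$-convexity of these sets is shown in [Zam26].
- The two-term case of (3) is related to the description of sums of two $L$-convex sets by Moriguchi and Murota [MM21].
- Graphs whose small subgraphs are sparse are a familiar source of gaps for local relaxations; see Arora, Bollobás, Lovász and Tourlakis [ABLT06].

The contributions here are the facets of Theorem 3.4 and the conclusions in Theorems 1.2 and 1.3 and Corollary 1.4. No proof relies on computation.
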